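\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\As}{\mathcal{A}_s}
\newcommand{\kk}{k^{(\kappa)}}

\title{Optimal worst-case variance exponent of projected quantum kernels with area-law initial states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projected quantum kernels built from shallow alternating layered ansatzes are known to avoid vanishing similarity when the initial state is not highly entangled. We determine how much entanglement they tolerate, and whether another feature map tolerates more. Consider $n$ qubits on a periodic $D$-dimensional lattice, and pure initial states whose Schmidt rank on every region $A$ is at most $2^{s|\partial A|}$. Put $K=(2Ds)^D$. For a readout of fixed size, large $s$ and lattice side much larger than $s$, the best variance that a unitary feature map can guarantee on this class is $2^{-(4+o(1))K}$. An alternating layered ansatz with independent $2$-design blocks of any fixed size attains this exponent at a depth proportional to $s$, while sufficiently shallow ones can give an exactly constant kernel. Knowing the state does not improve the exponent: one state in the class defeats all circuits with $M$ gates simultaneously, provided that $M\log n=2^{o(K)}$. For polynomial-size feature maps, the threshold for guaranteed inverse-polynomial variance is therefore $s=\Theta((\log n)^{1/D})$.
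\end{abstract}

\section{Introduction}

A quantum kernel compares two data points through the quantum states that encode them \cite{havlicek}. Its values are estimated from measurements, so they must vary enough over the data to be resolved. The loss of this variation is called vanishing similarity or exponential concentration \cite{thanasilp}. Projected quantum kernels \cite{huang} address the problem by comparing small reduced density matrices. This makes them sensitive to entanglement, which drives reduced density matrices towards the maximally mixed state.

Suzuki and Li \cite{suzuki} analyzed projected kernels for the alternating layered ansatz (ALA). They bounded the variance from below in terms of the depth and the subsystem purities of the initial state. They concluded that vanishing similarity is avoidable if the circuit is shallow and the initial state is not highly entangled. Their examples are product, GHZ and Haar-random states, which lie at the two ends of the entanglement scale. Two questions remain. What variance does a given bound on entanglement guarantee? Could a better ansatz, or training of its parameters, guarantee more?

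Earlier work gives partial answers. Related bounds for variational algorithms appear in Refs.~\cite{cerezo,leone}. The ``area law'' of Ref.~\cite{leone} assumes directly that a marginal is inverse-polynomially far from maximally mixed, so it differs from the geometric area law; see also Ref.~\cite{hirviniemi}. In the other direction, pseudoentangled states look Haar random to efficient observers despite having little entanglement \cite{aaronson,schuster}. Random tensor networks achieve this with $\omega(\log n)$ ebits per bond \cite{cheng}, and Ref.~\cite{lee} relates the design error of locally randomized states to their second R\'enyi entropy. These works concern tests on several copies of a state. To our knowledge, none of the above determines the optimal decay exponent of the kernel variance under an area law, even in one dimension.

In this work we determine that exponent on periodic lattices of every dimension $D$. We allow $s$ ebits per boundary edge, with $s$ large but small compared with the lattice side. The relevant scale is $K=(2Ds)^D$, the volume of the largest cube that the area law permits to be maximally mixed. We prove that an ALA with independent $2$-design blocks and a suitable depth has variance at least $2^{-(4+o(1))K}$ on every such state. We then construct states for which this cannot be improved. The obstruction applies to unitary feature maps of any size chosen without knowledge of the state. It also applies to feature maps tailored to the state, as long as their gate count $M$ satisfies $M\log n=2^{o(K)}$.

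The difficulty lies in matching the two exponents. A product of Haar-random states on aligned cubes of side $2s$ satisfies the area law and already gives decay of the form $2^{-\Theta(s^D)}$. Its exponent, however, is too small by a factor $2D^D$. Our example makes every cube of nearly $K$ qubits exactly maximally mixed, wherever it is placed. It also spreads the unavoidable bias of larger regions almost evenly over all observables.

Several tools are borrowed. The Markov chain for second moments of random circuits is standard \cite{nahum,dalzell,napp}, and its one-dimensional solution has been applied to general initial states \cite{bannister}. Random stabilizer tensor networks come from Refs.~\cite{hayden,nezami}, and networks dressed with Haar unitaries appear in Ref.~\cite{arora}. Hypercontractivity on compact groups is used as in Ref.~\cite{ellis}. The combination of concentration with a union bound over efficient procedures follows Ref.~\cite{gross}.

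Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:results} states the results and gives examples, and Section~\ref{sec:disc} discusses their implications. The theorems are proved in the appendices.

\section{Preliminary}\label{sec:prelim}

\subsection{Quantum kernel methods}

A \emph{feature map} is a family of $n$-qubit unitaries $U(x)$, together with a distribution of data pairs $(x,x')$. Trainable parameters are absorbed into $U$. Given an initial state $\rho_0$ and a set $S_\kappa$ of $n_\kappa\ge1$ qubits, let $\rho_\kappa(x)$ be the reduced state of $U(x)\rho_0U(x)^\dagger$ on $S_\kappa$. As in Ref.~\cite{suzuki}, we study
\begin{equation}\label{eq:kernel}
\kk(x,x')=\Tr[\rho_\kappa(x)\rho_\kappa(x')]
=2^{-n_\kappa}+2^{-n_\kappa}\sum_{P\ne I}f_P(x)f_P(x').
\end{equation}
Here $P$ runs over Pauli strings on $S_\kappa$ and $f_P(x)=\Tr[P\rho_\kappa(x)]$. The variance $\Var[\kk]$ is taken over $(x,x')$ with $\rho_0$ fixed. Logarithms are to base two.

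\subsection{Setting in our analysis}

The qubits occupy the torus $\mathbb Z_N^D$, so that $n=N^D$, and $D$ is fixed. For a set $A$ of qubits, $\partial A$ is the set of nearest-neighbor edges with exactly one endpoint in $A$. We write $\rho_A$ for the reduced state of $\rho$ on $A$. For a positive integer $s$, define
\begin{equation}
\As=\bigl\{\rho\text{ pure}:\ \rank\rho_A\le2^{s|\partial A|}\text{ for every }A\bigr\},
\qquad K=(2Ds)^D .
\end{equation}
This class contains all matrix product states and projected entangled pair states of bond dimension $2^s$.

Our lower bounds on the variance use only that $\Tr\rho_C^2\ge2^{-s|\partial C|}$ for cubes $C$, and our examples belong to $\As$. The three theorems below therefore also hold if the area law is imposed on the von Neumann entropy or on the second R\'enyi entropy.

Each layer of the ALA partitions the torus into cubic blocks of a fixed even side $w$ dividing $N$. A block has $m=w^D$ qubits. Consecutive layers are shifted by $(w/2,\dots,w/2)$, and there are $L$ layers. Following Ref.~\cite{suzuki}, we assume that all blocks of $U(x)$ and $U(x')$ are independent unitary $2$-designs, and that $S_\kappa$ lies in one block of the last layer. If $wL<N$, the light-cone of that block is a cube of side $wL$. For $D=1$ this is the bulk setting of Ref.~\cite{suzuki}.

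\section{Results}\label{sec:results}

\subsection{Main results}

We begin with what the ALA guarantees. In one dimension the worst case can be found exactly. The proof is in Appendix~\ref{ap:1d}.

\begin{theorem}\label{thm:1d}
Let $D=1$ and $n\ge mL+2s$. Put $p=2^m/(2^m+1)$ and $v=2p-1$. For the ALA, the minimum of $\Var[\kk]$ over $\rho_0\in\As$ equals
\begin{equation}\label{eq:exact}
V(s,L)=\frac{1-4^{-n_\kappa}}{(1-4^{-m})^2}
\Biggl(\sum_{2s/m<\ell\le L}b_L(\ell)\,2^{-m\ell}\bigl(2^{-2s}-2^{-m\ell}\bigr)\Biggr)^2,
\end{equation}
where
\begin{equation}\label{eq:ballot}
b_L(\ell)=\frac{\ell}{L}\binom{2L}{L+\ell}p^{L+\ell-2}(1-p)^{L-\ell}.
\end{equation}
The graph state with edges $\{i,i+s\}$ attains the minimum. In particular, $V(s,L)=0$ if and only if $mL\le2s$. For fixed $m$ and $s\to\infty$,
\[
\sup_L V(s,L)=\Theta\bigl(2^{-8s}/s\bigr),
\]
and a sequence of depths attains this order if and only if $L=2s/(mv)+O(\sqrt s)$.
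\end{theorem}

The number $v<1$ is the butterfly velocity of the circuit \cite{nahum}. At the best depth, the readout operator has typically just spread over more than $2s$ qubits.

In higher dimensions it suffices that the light-cone exceed the critical cube. Circuits that nearly fill their light-cone may be rare, but their rarity does not affect the leading exponent. The proof is in Appendix~\ref{ap:hd}.

\begin{theorem}\label{thm:hd}
Fix $D\ge2$, $w$ and $\lambda>1$. Let $L=\lceil 2\lambda Ds/w\rceil$ and $N>wL$. As $s\to\infty$, the ALA satisfies
\[
\Var[\kk]\ge2^{-(4\lambda^D+o(1))K},
\]
uniformly in $N$ and in $\rho_0\in\As$.
\end{theorem}

The next theorem limits every possible improvement. It makes no assumption about designs, independence or gate connectivity. The proof is in Appendix~\ref{ap:conv}.

\begin{theorem}\label{thm:conv}
For every $D\ge1$ and $\eta\in(0,1)$ there is $c>0$ such that the following statements hold whenever $1/c\le s\le cN$.
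\begin{enumerate}
\item[(i)] For every feature map, of any circuit size, and every $S_\kappa$, there is $\rho_0\in\As$ with
\[
\Var[\kk]\le4^{n_\kappa}\,2^{-4(1-\eta)K}.
\]
\item[(ii)] Let $M\ge1$ satisfy $M\log n\le2^{cK}$. There is a single $\rho_0\in\As$ such that
\[
\bigl|\kk(x,x')-2^{-n_\kappa}\bigr|\le2^{n_\kappa}\,2^{-2(1-\eta)K}
\]
for every $S_\kappa$ and all circuits $U(x),U(x')$ with at most $M$ two-qubit gates each.
\item[(iii)] The states in (i) and (ii) can be chosen maximally mixed on every cube of side at most $2(1-\eta)Ds$. Every ALA with $wL\le2(1-\eta)Ds$ then has $\kk\equiv2^{-n_\kappa}$.
\end{enumerate}
\end{theorem}

In part (ii) the state is chosen before the feature map. The bound thus holds for every data pair, even after unlimited training of the gates and of their layout. Combining the theorems gives the exact exponent.

\begin{corollary}\label{cor:minimax}
Fix $D$, $w$ and $n_\kappa\le w^D$, with $w$ dividing $N$. If $s\to\infty$ and $N/s\to\infty$, then
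\[
\sup_{\text{feature maps}}\ \inf_{\rho_0\in\As}\Var[\kk]=2^{-(4+o(1))K},
\]
and an ALA of depth $\Theta(s)$ attains this exponent. If also $M/s^{D+1}\to\infty$ and $M\log n=2^{o(K)}$, then
\[
\inf_{\rho_0\in\As}\ \sup_{\text{feature maps with $M$ gates}}\Var[\kk]=2^{-(4+o(1))K}.
\]
\end{corollary}

\begin{proof}
The upper bounds are Theorem~\ref{thm:conv}(i) and (ii), since $\eta$ is arbitrary. The lower bounds follow from Theorem~\ref{thm:1d}, where $K=2s$, and from Theorem~\ref{thm:hd} with $\lambda$ decreasing slowly to $1$. For the second formula, keep only the blocks in the light-cone. They require $O(s^{D+1})$ two-qubit gates.
\end{proof}

We can now give the phrase ``not highly entangled'' a precise meaning.

\begin{corollary}\label{cor:threshold}
Fix $D$, $w$ and $n_\kappa\le w^D$, with $w$ dividing $N$. If $s=O((\log n)^{1/D})$, an ALA of depth $O((\log n)^{1/D})$ has variance at least $n^{-O(1)}$ for every $\rho_0\in\As$. If $s=\omega((\log n)^{1/D})$, there are states in $\As$ for which every polynomial-size feature map satisfies $|\kk-2^{-n_\kappa}|\le n^{-\omega(1)}$ on all data pairs.
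\end{corollary}

\begin{proof}
The class $\As$ grows with $s$. For the first claim we may therefore assume that $s$ is large, and apply Theorem~\ref{thm:1d} or \ref{thm:hd} with $K=O(\log n)$. For the second, apply Theorem~\ref{thm:conv}(ii) with $\eta=1/2$ and with $s$ replaced by $\min(s,\lfloor cN\rfloor)$. Then $K=\omega(\log n)$, so the permitted $M$ exceeds every polynomial.
\end{proof}

\subsection{Examples}

\subsubsection{Dependence on circuit depth}
Take two-qubit blocks and periodic matrix product states of bond dimension $\chi=2^s$. The graph state in Theorem~\ref{thm:1d} is of this kind, with the last $s$ bits as its bond index. Here $v=3/5$. The worst-case variance is zero up to depth $\log\chi$. It reaches its largest order, $\chi^{-8}/\log\chi$, at depth $\frac53\log\chi+O(\sqrt{\log\chi})$.

\subsubsection{Dependence on dimension}
For $D=2$ we have $K=16s^2$, so the optimal guarantee is $2^{-(64+o(1))s^2}$. Blocks of size $2\times2$ attain it at depth $(2+o(1))s$. With $s=\lceil\log n\rceil$, the optimal guarantee is inverse polynomial on a ring, but only $n^{-\Theta(\log n)}$ on a square lattice.

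\subsubsection{Dependence on circuit size}
Some restriction on $M$ in Theorem~\ref{thm:conv}(ii) is necessary. Let $\rho_0\in\As$ and let $C$ be a cube of side $2Ds+1$. Then $s|\partial C|\le|C|-1$, so the reduced state on $C$ has at most half of full rank. A unitary on $C$, which costs $2^{O(K)}$ gates, can therefore put one qubit in the state $|0\rangle$. Encoding the data on this qubit by independent single-qubit $2$-designs gives variance $1/12$. The range $M=2^{cK}$ can thus be enlarged only by a constant factor in the exponent.

\section{Discussion \& Conclusion}\label{sec:disc}

If an area law is all that is assumed about the initial state, the ALA studied in Ref.~\cite{suzuki} already has the best possible variance exponent, provided that its depth is chosen correctly. For entangled inputs, however, the circuit can be too shallow. Its light-cone must reach a side of about $2Ds$ before any variance is guaranteed. In one dimension the best depth is larger by a further factor $1/v$.

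The obstruction concerns the features themselves. The proof of Theorem~\ref{thm:conv}(ii) gives
\[
\|\rho_\kappa(x)-2^{-n_\kappa}I\|_2^2\le2^{n_\kappa-2(1-\eta)K}
\]
for every $x$ and $S_\kappa$. It therefore also covers the Gaussian projected kernel $\exp(-\gamma\sum_\kappa\|\rho_\kappa(x)-\rho_\kappa(x')\|_2^2)$. With $n$ single-qubit terms, that kernel lies within $8\gamma n\,2^{-2(1-\eta)K}$ of $1$.

These are worst-case results on periodic lattices, and particular area-law states can behave much better. The states in Theorem~\ref{thm:conv} come from an existence argument. We do not claim that they can be prepared efficiently, or that for $D\ge2$ they are projected entangled pair states of bond dimension $2^s$ on the original lattice. It remains open whether the same exponent holds under either restriction, and how the optimal variance grows with $M$ between $2^{cK}$ and $2^{O(K)}$.

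\begin{thebibliography}{99}
\bibitem{havlicek} V. Havl\'i\v{c}ek et al., Supervised learning with quantum-enhanced feature spaces, Nature 567, 209 (2019).
\bibitem{thanasilp} S. Thanasilp, S. Wang, M. Cerezo and Z. Holmes, Exponential concentration in quantum kernel methods, arXiv:2208.11060.
\bibitem{huang} H.-Y. Huang et al., Power of data in quantum machine learning, Nat. Commun. 12, 2631 (2021).
\bibitem{suzuki} Y. Suzuki and M. Li, Effect of alternating layered ansatzes on trainability of projected quantum kernel, arXiv:2310.00361.
\bibitem{cerezo} M. Cerezo, A. Sone, T. Volkoff, L. Cincio and P. J. Coles, Cost function dependent barren plateaus in shallow parametrized quantum circuits, Nat. Commun. 12, 1791 (2021).
\bibitem{leone} L. Leone, S. F. E. Oliviero, L. Cincio and M. Cerezo, On the practical usefulness of the Hardware Efficient Ansatz, arXiv:2211.01477.
\bibitem{hirviniemi} O. Hirviniemi, A. Basheer and T. Cope, Random quantum circuits as seeds for continuous generative models, arXiv:2602.10049.
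\bibitem{aaronson} S. Aaronson et al., Quantum pseudoentanglement, arXiv:2211.00747.
\bibitem{schuster} T. Schuster, J. Haferkamp and H.-Y. Huang, Random unitaries in extremely low depth, arXiv:2407.07754.
\bibitem{cheng} Z. Cheng, X. Feng and M. Ippoliti, Pseudoentanglement from tensor networks, arXiv:2410.02758.
\bibitem{lee} W. Lee, H. Kwon and G. Y. Cho, Gluing randomness via entanglement: tight bound from second R\'enyi entropy, arXiv:2601.16454.
\bibitem{nahum} A. Nahum, S. Vijay and J. Haah, Operator spreading in random unitary circuits, Phys. Rev. X 8, 021014 (2018).
\bibitem{dalzell} A. M. Dalzell, N. Hunter-Jones and F. G. S. L. Brand\~ao, Random quantum circuits anticoncentrate in log depth, PRX Quantum 3, 010333 (2022).
\bibitem{napp} J. Napp, Quantifying the barren plateau phenomenon for a model of unstructured variational ans\"atze, arXiv:2203.06174.
\bibitem{bannister} J. Bannister, K. Klobas, C. Rylands and B. Bertini, Initial state memory in finite random brickwork circuits, arXiv:2603.23469.
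\bibitem{hayden} P. Hayden et al., Holographic duality from random tensor networks, arXiv:1601.01694.
\bibitem{nezami} S. Nezami and M. Walter, Multipartite entanglement in stabilizer tensor networks, arXiv:1608.02595.
\bibitem{arora} G. Arora et al., Twirled perfect tensor networks: computationally covariant holographic tensor networks, arXiv:2605.23670.
\bibitem{ellis} D. Ellis, G. Kindler, N. Lifshitz and D. Minzer, Product mixing in compact Lie groups, Proc. STOC (2024).
\bibitem{gross} D. Gross, S. T. Flammia and J. Eisert, Most quantum states are too entangled to be useful as computational resources, Phys. Rev. Lett. 102, 190501 (2009).
\bibitem{alon} N. Alon and J. H. Spencer, \emph{The Probabilistic Method}, Wiley, Chapter 5.
\bibitem{bgl} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer (2014), Chapter 5.
\bibitem{lw} L. H. Loomis and H. Whitney, An inequality related to the isoperimetric inequality, Bull. Amer. Math. Soc. 55, 961 (1949).
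\bibitem{hein} M. Hein, J. Eisert and H. J. Briegel, Multiparty entanglement in graph states, Phys. Rev. A 69, 062311 (2004).
\end{thebibliography}

\appendix

\bigskip
Appendix~\ref{ap:pre} collects standard tools. Appendix~\ref{ap:ala} proves Theorems~\ref{thm:1d} and \ref{thm:hd}. Appendix~\ref{ap:conv} proves Theorem~\ref{thm:conv}.

\section{Preliminaries}\label{ap:pre}

\subsection{Standard inequalities}

\begin{lemma}[Lov\'asz local lemma \cite{alon}]\label{lem:lll}
Let $\mathcal B_i$ be finitely many events, each independent of the family of all other events outside a set $\mathcal N(i)$. Suppose that numbers $x_i\in[0,1)$ satisfy $\Pr[\mathcal B_i]\le x_i\prod_{j\in\mathcal N(i)}(1-x_j)$. Then with positive probability no $\mathcal B_i$ occurs.
\end{lemma}

\begin{lemma}[Bakry--\'Emery and Gross; see \cite{bgl}]\label{lem:hyper}
Consider a compact connected Riemannian manifold without boundary, with normalized volume, Laplacian $\Delta$ and Ricci curvature at least $R>0$. Then $\|e^{t\Delta}h\|_q\le\|h\|_2$ whenever $2\le q\le1+e^{2Rt}$.
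\end{lemma}

For disjoint sets $A,A'$ and any state $\rho$,
\begin{equation}\label{eq:purity}
\Tr\rho_{A\cup A'}^2\le2^{|A'|}\Tr\rho_A^2 .
\end{equation}
Indeed, $\rho_A\otimes2^{-|A'|}I$ is the average of the $4^{|A'|}$ conjugates of $\rho_{A\cup A'}$ by Pauli strings on $A'$. Hence $\rho_{A\cup A'}\le2^{|A'|}\rho_A\otimes I$, and we take the trace against $\rho_{A\cup A'}$.

If a nonempty set $A\subset\mathbb Z_N^D$ contains no complete axis-parallel line, then
\begin{equation}\label{eq:iso}
|\partial A|\ge2D|A|^{1-1/D}.
\end{equation}
To see this, let $n_i$ count the lines in direction $i$ that meet $A$. Each carries at least two edges of $\partial A$, so $|\partial A|\ge2\sum_in_i$. The Loomis--Whitney inequality \cite{lw} states that $\prod_in_i\ge|A|^{D-1}$. The inequality of arithmetic and geometric means then gives Eq.~\eqref{eq:iso}.

\subsection{Second moments of the ALA}

Put $\pi(j)=(1-4^{-j})/(1-4^{-m})$. Define random sets $A_0,\dots,A_L$ as follows. Start with $A_0=S_\kappa$. Given $A_{t-1}$, include each block $B$ of layer $L-t+1$ in $A_t$ independently with probability $\pi(|B\cap A_{t-1}|)$. We call an included block \emph{filled}. Note that $\pi(0)=0$ and $\pi(m)=1$.

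\begin{lemma}\label{lem:var}
For the ALA, $\Var[\kk]=G^2/(1-4^{-n_\kappa})$, where
\begin{equation}\label{eq:G}
G=\E\Bigl[2^{-|A_L|}\bigl(\Tr\rho_{0,A_L}^2-2^{-|A_L|}\bigr)\Bigr].
\end{equation}
The quantity inside the expectation is nonnegative.
\end{lemma}

\begin{proof}
Let $F_A$ swap two copies of the qubits in $A$. For a $2$-design $W$ on a block $B$ and a set $A\subseteq B$ of size $j$,
\[
\E\bigl[(W^\dagger)^{\otimes2}\,2^{-j}F_A\,W^{\otimes2}\bigr]=(1-\pi(j))\,I+\pi(j)\,2^{-m}F_B .
\]
Both sides lie in the span of $I$ and $F_B$, have trace $4^{m-j}$, and have trace $2^m$ against $F_B$. Applying this identity layer by layer gives
\[
2^{-n_\kappa}\E\Tr\rho_\kappa^2=\E\bigl[2^{-|A_L|}\Tr\rho_{0,A_L}^2\bigr].
\]
Subtract the same identity for the maximally mixed input. The result is $4^{-n_\kappa}\sum_{P\ne I}\E f_P^2=G$.

For non-identity Pauli strings $P,Q$ on $S_\kappa$, the twirl of $P\otimes Q$ by the last block depends only on $\Tr[PQ]$, and vanishes when $P\ne Q$. Hence $\E[f_Pf_Q]=\delta_{PQ}\,G/(1-4^{-n_\kappa})$. Also $\E f_P=0$. The variance formula now follows from Eq.~\eqref{eq:kernel} and the independence of $U(x)$ and $U(x')$. Nonnegativity holds because $\Tr\rho_A^2\ge2^{-|A|}$.
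\end{proof}

\section{Variance guaranteed by alternating layered ansatzes}\label{ap:ala}

\subsection{Case (1): one dimension}\label{ap:1d}

\paragraph{Lower bound.}
The set $A_1$ is one block with probability $\pi(n_\kappa)$, and is empty otherwise. An interval of $\ell\ge1$ blocks covers $\ell-1$ blocks of the next layer completely and two blocks by half. Each of those two is filled with probability $\pi(m/2)=p$.

Thus $A_t$ is always an interval. Its length in blocks changes by $+1$, $0$ or $-1$ with probabilities $p^2$, $2p(1-p)$ and $(1-p)^2$, until it is absorbed at zero. Given $A_1\neq\emptyset$, the probability of length $\ell\ge1$ at step $L$ is
\[
\left[\binom{2L-2}{L+\ell-2}-\binom{2L-2}{L+\ell}\right]p^{L+\ell-2}(1-p)^{L-\ell}=b_L(\ell).
\]
Indeed, the left side satisfies the recursion of the walk by Pascal's rule. It vanishes at $\ell=0$ and has the correct values at $L=1$.

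An interval $A$ has $|\partial A|=2$. Every $\rho_0\in\As$ therefore satisfies $\Tr\rho_{0,A}^2\ge2^{-\min(|A|,2s)}$. Substituting into Lemma~\ref{lem:var} gives $\Var[\kk]\ge V(s,L)$.

\paragraph{Equality.}
The reduced state of a graph state on $A$ has a flat spectrum of rank $2^{r(A)}$. Here $r(A)$ is the rank over $\mathbb F_2$ of the adjacency matrix between $A$ and its complement \cite{hein}. For the edges $\{i,i+s\}$,
\[
r(A)\le\sum_i|1_A(i)-1_A(i+s)|\le s|\partial A|,
\]
so the state belongs to $\As$.

Let $A=\{1,\dots,u\}$ with $u+2s\le n$. A vertex $i\in A$ has the outside neighbor $i-s$ if $i\le s$, and the outside neighbor $i+s$ if $i>u-s$. All these neighbors are distinct. There are thus $\min(u,2s)$ nonzero rows, and their supports are disjoint. Hence $r(A)=\min(u,2s)$, and every purity bound used above is an equality.

\paragraph{Optimal depth.}
Put $\ell_0=\lfloor2s/m\rfloor+1$. The sum in Eq.~\eqref{eq:exact} is empty for $L<\ell_0$ and positive otherwise. Up to factors depending only on $m$, it equals
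\[
2^{-4s}Z,\qquad Z=\sum_{j\ge0}2^{-mj}\,b_L(\ell_0+j).
\]
Moreover, $b_L(\ell)=\frac{\ell}{Lp^2}\Pr[\mathrm{Bin}(2L,p)=L+\ell]$. The local limit theorem gives, uniformly for $1\le\ell\le L$,
\[
b_L(\ell)=\frac{\ell}{Lp^2}\,
\frac{\exp\bigl(-\frac{(\ell-vL)^2}{4p(1-p)L}\bigr)+o(1)}{\sqrt{4\pi p(1-p)L}} .
\]
For $L\ge\ell_0$ this shows $Z=O(L^{-1/2})=O(s^{-1/2})$. If $vL-\ell_0=O(\sqrt s)$, the term $j=0$ shows $Z=\Omega(s^{-1/2})$.

Suppose instead that $|vL-\ell_0|/\sqrt s\to\infty$ along a subsequence. Then $\sqrt s\,b_L(\ell_0+j)\to0$ for each fixed $j$. This follows from the exponential when $L=O(s)$, and from the denominator when $L/s\to\infty$. Dominated convergence gives $Z=o(s^{-1/2})$. This proves Theorem~\ref{thm:1d}. \qed

\subsection{Case (2): two or more dimensions}\label{ap:hd}

Let $C$ be the light-cone, a cube of side $wL<N$. Always $A_L\subseteq C$.

\begin{lemma}\label{lem:fill}
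Fix $D\ge2$, $w$ and $\delta>0$. Then $\Pr\bigl[|A_L|\ge(1-\delta)|C|\bigr]\ge2^{-o(L^D)}$ as $L\to\infty$.
\end{lemma}

\begin{proof}
We force a sparse set of blocks to be filled, and show that the remaining layers fill most of the gaps.

\emph{Graphical representation.}
Label the blocks at step $t$ by $(z,t)$, so that the light-cone consists of $z\in\{0,\dots,t-1\}^D$. The block $(z,t)$ overlaps each $(z-e,t-1)$, $e\in\{0,1\}^D$, in $\mu=m/2^D$ qubits.

For $t\ge2$, draw independent sets $E(z,t)\subseteq\{0,1\}^D$. Each element is included independently with probability $1-4^{-\mu}$, and the set is conditioned to be nonempty. Declare $(z,t)$ filled if $(z-e,t-1)$ is filled for some $e\in E(z,t)$. When $j$ overlapping blocks are filled, this has probability $\pi(\mu j)$, as required. Let $\beta>0$ be the probability that $E(z,t)=\{0,1\}^D$.

\emph{Forced patches.}
Fix $\alpha\in(0,1/8)$ with $(1-4\alpha)^D>1-\delta$. Put
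\[
\tau=\lfloor\alpha L\rfloor,\qquad t_0=L-\tau,\qquad r=\lceil L^{3/5}\rceil,\qquad g=\lfloor\beta\tau/2\rfloor .
\]
The set $Y=g\mathbb Z^D\cap[0,t_0-r]^D$ has $O(1)$ elements. For each $y\in Y$, mark a path of overlapping blocks from $(0,1)$ to $(y,t_0-r+1)$. Also mark all blocks $(y+u,\,t_0-r+1+i)$ with $0\le i<r$ and $u\in\{0,\dots,i\}^D$.

Let $\mathcal F$ be the event that $(0,1)$ is filled and that $E=\{0,1\}^D$ at every other marked block. On $\mathcal F$, each patch $y+\{0,\dots,r-1\}^D$ is filled at step $t_0$. Since $D\ge2$,
\[
\Pr[\mathcal F]\ge\pi(n_\kappa)\,\beta^{O(L+r^{D+1})}=2^{-o(L^D)}.
\]

\emph{Filling the gaps.}
Fix $z\in[2\tau,L-2\tau]^D$ and write $\mathbf 1=(1,\dots,1)$. Choose $y\in g\mathbb Z^D$ within distance $g$, in every coordinate, of $z-\frac{\tau+r}{2}\mathbf 1$. For large $L$ we have $y\in Y$, and
\[
\bar e:=\frac{z-y-\frac r2\mathbf 1}{\tau}\in\Bigl[\frac{1-\beta}2,\frac{1+\beta}2\Bigr]^D .
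\]

Walk from $(z,L)$ down to step $t_0$, moving from $(z',t)$ to $(z'-e,t-1)$ with $e\in E(z',t)$. If $E(z',t)$ is a proper subset, choose $e$ uniformly in it. By symmetry, $e$ is then uniform on $\{0,1\}^D$. Otherwise choose $e$ with independent coordinates and mean $\frac12\mathbf 1+(\bar e-\frac12\mathbf 1)/\beta$, which lies in $[0,1]^D$.

The steps are independent and have mean $\bar e$. They are independent of $\mathcal F$, because they use only the steps $t>t_0$. The endpoint has mean $y+\frac r2\mathbf 1$ and variance at most $\tau/4$ in each coordinate. By Chebyshev's inequality, it misses the patch with probability $O(\tau/r^2)=o(1)$.

On $\mathcal F$, hitting the patch implies that $(z,L)$ is filled. By Markov's inequality, with conditional probability at least $1/2$, all but an $o(1)$ fraction of these blocks are filled. They make up a fraction $(1-4\alpha)^D-o(1)$ of $C$, which proves the lemma.
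\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hd}]
We have $|C|=(\lambda^D+o(1))K$ and $s|\partial C|=2Ds|C|/(wL)\le|C|/\lambda$. Put $\delta=(1-1/\lambda)/3$. On the event in Lemma~\ref{lem:fill}, Eq.~\eqref{eq:purity} gives, for large $s$,
\[
\Tr\rho_{0,A_L}^2\ge2^{-\delta|C|}\Tr\rho_{0,C}^2\ge2^{-(1-2\delta)|C|}\ge2\cdot2^{-|A_L|}.
\]
The integrand in Eq.~\eqref{eq:G} is then at least $4^{-|C|}$, and it is nonnegative elsewhere. Hence $G\ge2^{-o(K)}4^{-|C|}$. Finally, $\Var[\kk]\ge G^2$ by Lemma~\ref{lem:var}.
\end{proof}

\section{Vanishing similarity for general feature maps}\label{ap:conv}

Fix $\varepsilon\in(0,1/10)$, to be chosen in terms of $\eta$ and $D$. Put
\[
a=\lceil\varepsilon s\rceil,\quad s_1=s-a,\quad s_2=s-2a,\quad K_1=(2Ds_2)^D,\quad K_2=K_1-(2a)^D .
\]
By taking $c$ small in terms of $\varepsilon$ and $D$, we may assume that $s$ is as large as needed and that
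\begin{equation}\label{eq:params}
a\le2\varepsilon s,\qquad N\ge3a,\qquad Na^{D-1}\ge3K .
\end{equation}

Partition $\mathbb Z_N$ into $\lfloor N/a\rfloor$ arcs with lengths in $[a,2a)$. Their products partition the torus into boxes, which we call \emph{tiles}. The tiles are unrelated to the blocks of the ALA. Below, $\Gamma$ denotes a union of tiles. We write $|\Gamma|$ for its number of qubits and $j(\Gamma)\le|\Gamma|/a^D$ for its number of tiles.

\subsection{A state with maximally mixed marginals}

\begin{lemma}\label{lem:state}
There is a pure state $\phi$ such that, for every union of tiles $\Gamma$,
\begin{enumerate}
\item[(a)] $\rank\phi_\Gamma\le2^{s_1|\partial\Gamma|}$;
\item[(b)] $\phi_\Gamma$ is maximally mixed if $|\Gamma|\le K_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.}
For every lattice edge joining two different tiles, introduce $s_1$ pairs of auxiliary qubits. Give one qubit of each pair to each of the two tiles. A tile $T$ then holds $n_T=|T|+s_1|\partial T|$ qubits.

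Choose a stabilizer state $\omega_T$ on the qubits of each tile, and put $\omega=\bigotimes_T\omega_T$. Measure all auxiliary pairs in the Bell basis and fix an outcome of nonzero probability. Let $\phi$ be the resulting pure state of the physical qubits. Only $s_1|\partial\Gamma|$ binary indices are contracted between $\Gamma$ and its complement, so (a) holds for any choice of the $\omega_T$.

\emph{Bad events.}
Call a Pauli string \emph{matched} if it has the same factor on both qubits of every auxiliary pair. For a nonempty connected $\Gamma$, let $\mathcal B_\Gamma$ be the event that some matched string $R=\bigotimes_TR_T$ has the following properties:
\begin{itemize}
\item $R_T\ne I$ exactly for the tiles $T\subseteq\Gamma$;
\item each $R_T$ stabilizes $\omega_T$ up to sign;
\item the tiles in which $R$ acts on a physical qubit contain at most $K_1$ physical qubits in total.
\end{itemize}

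If no $\mathcal B_\Gamma$ occurs, then (b) holds. Otherwise some Pauli string $P\neq I$, supported in a union of tiles with at most $K_1$ qubits, would have $\Tr[P\phi]\ne0$. A Bell projector is a linear combination of $II$, $XX$, $YY$ and $ZZ$. Hence $\Tr[(P\otimes Q)\omega]\ne0$ for some matched string $Q$ on the auxiliary qubits. Every tile factor of $P\otimes Q$ then stabilizes $\omega_T$ up to sign.

Let $\Gamma$ be a connected component of the tiles whose factor is not the identity. Pairs leaving $\Gamma$ carry the identity, so the restriction of $P\otimes Q$ to $\Gamma$ is still matched. Thus $\mathcal B_\Gamma$ occurs.

\emph{Probability of a bad event.}
Choose the $\omega_T$ independently and uniformly among stabilizer states. A fixed non-identity string stabilizes $\omega_T$ up to sign with probability $(2^{n_T}-1)/(4^{n_T}-1)\le2^{-n_T}$.

Write $j=j(\Gamma)$ and $h=\min(|\Gamma|,K_1)$. Let $e$ count the lattice edges joining different tiles of $\Gamma$. There are at most $2^j4^h$ choices for the physical part of $R$, and at most $4^{s_1e}$ for its auxiliary part. Since $\sum_{T\subseteq\Gamma}n_T=|\Gamma|+2s_1e+s_1|\partial\Gamma|$, we obtain
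\[
\Pr[\mathcal B_\Gamma]\le2^j\,2^{2h-|\Gamma|-s_1|\partial\Gamma|}.
\]

We claim that the last exponent is at most $-\varepsilon|\Gamma|/3$. If $|\Gamma|\ge3K_1$, this follows from $2h\le2|\Gamma|/3$. Otherwise $|\Gamma|<Na^{D-1}$ by Eq.~\eqref{eq:params}. Then $\Gamma$ contains no complete column of tiles, and hence no complete line. Equation~\eqref{eq:iso} gives
\[
s_1|\partial\Gamma|\ge\frac{s_1}{s_2}K_1^{1/D}|\Gamma|^{1-1/D}\ge(1+\varepsilon)h .
\]
The exponent is therefore at most $-\varepsilon h\le-\varepsilon|\Gamma|/3$, as claimed. For large $s$ it follows that
\[
\Pr[\mathcal B_\Gamma]\le\bigl(2^{1-\varepsilon a^D/3}\bigr)^j\le(64D^2)^{-j}.
\]

\emph{Avoiding all bad events.}
The event $\mathcal B_\Gamma$ depends only on the $\omega_T$ with $T\subseteq\Gamma$. A tile belongs to at most $(2D)^{2j}$ connected unions of $j$ tiles, because each can be traversed from it by a walk of length $2(j-1)$.

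Put $x_\Gamma=(32D^2)^{-j(\Gamma)}$. Then $\sum_{\Gamma\supseteq T}x_\Gamma\le\sum_{j\ge1}8^{-j}=1/7$ for every tile $T$. Consequently,
\[
x_\Gamma\prod_{\Gamma'\cap\Gamma\ne\emptyset}(1-x_{\Gamma'})\ge x_\Gamma\,(6/7)^{j(\Gamma)}\ge(64D^2)^{-j(\Gamma)}.
\]
By Lemma~\ref{lem:lll}, some choice of the $\omega_T$ avoids every $\mathcal B_\Gamma$.
\end{proof}

\subsection{The area law for arbitrary regions}

\begin{lemma}\label{lem:area}
Every pure state satisfying Lemma~\ref{lem:state}(a) belongs to $\As$.
\end{lemma}

\begin{proof}
Moving one qubit across a cut changes the Schmidt rank by at most a factor of two. For any set $A$ and any $\Gamma$, the logarithm of the rank on $A$ is thus at most $|A\triangle\Gamma|+s_1|\partial\Gamma|$.

Put $\theta_T=|A\cap T|/|T|$. Draw $t$ uniformly from $[0,1]$, and let $\Gamma$ be the union of the tiles with $\theta_T>t$. Then
\[
\E|A\triangle\Gamma|=2\sum_T|T|\,\theta_T(1-\theta_T).
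\]
The number $\theta_T(1-\theta_T)$ is the variance of $1_A$ at a uniform point of $T$. By tensorization of variance, it is at most the sum over directions of the mean variance along a segment of $T$ in that direction. A segment has at most $2a$ sites. Its variance is at most $1/4$, and is zero unless it contains an edge of $\partial A$. Hence $\E|A\triangle\Gamma|\le a|\partial A|$.

Next, an edge between tiles $T$ and $T'$ lies in $\partial\Gamma$ with probability $|\theta_T-\theta_{T'}|$. Consider a cyclic column of tiles $T_1,\dots,T_J$ in one direction. Pick a uniform lattice line along the column, and a uniform point $z_i$ of this line in each $T_i$. Then
\[
\sum_i|\theta_{T_i}-\theta_{T_{i+1}}|\le\E\sum_i|1_A(z_i)-1_A(z_{i+1})|
\le\E\,\#\{\text{edges of $\partial A$ on the line}\}.
\]
Multiply by the number of lines in the column, and sum over columns and directions. This gives $\E|\partial\Gamma|\le|\partial A|$.

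Some $\Gamma$ therefore satisfies $|A\triangle\Gamma|+s_1|\partial\Gamma|\le(a+s_1)|\partial A|=s|\partial A|$.
\end{proof}

\subsection{Random rotations of the tiles}

The state $\phi$ is a stabilizer state, so a polynomial-size circuit can undo it. We remove this structure by rotating the tiles. Let $u=\bigotimes_Tu_T$, with independent Haar-random $u_T\in SU(2^{|T|})$, and put
\[
\rho_0=u\phi u^\dagger .
\]
Properties (a) and (b) are unchanged, so $\rho_0\in\As$ for every $u$. The next bound does not depend on $n$ or on the support of the observable.

\begin{lemma}\label{lem:moment}
Let $O$ be a traceless Hermitian operator with operator norm at most $1$, and put $f(u)=\Tr[O\rho_0]$. If $q\ge2$ and $2q^4\le2^{\varepsilon a^D}$, then
\[
\bigl(\E_u|f|^q\bigr)^{1/q}\le2^{-(1-\varepsilon)K_2}.
\]
\end{lemma}

\begin{proof}
Write $O=\sum_{P\ne I}o_PP$, so that $\sum_Po_P^2\le1$. Let $\mathcal P_\Gamma$ be the set of Pauli strings that are non-identity exactly on the tiles of $\Gamma$. Put
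\[
f_\Gamma(u)=\sum_{P\in\mathcal P_\Gamma}o_P\Tr[Pu\phi u^\dagger],
\qquad y_\Gamma=\sum_{P\in\mathcal P_\Gamma}o_P^2 .
\]
Then $f=\sum_{\Gamma\neq\emptyset}f_\Gamma$ and $\sum_\Gamma y_\Gamma\le1$.

\emph{Second moments.}
The span of $\mathcal P_\Gamma$ is the tensor product of the adjoint representations of the tiles in $\Gamma$. These representations of $\prod_TSU(2^{|T|})$ are irreducible and pairwise inequivalent. By Schur orthogonality, the $f_\Gamma$ are orthogonal and
\begin{equation}\label{eq:schur}
\|f_\Gamma\|_2^2=\frac{y_\Gamma}{|\mathcal P_\Gamma|}\sum_{P\in\mathcal P_\Gamma}\Tr[P\phi]^2
\le y_\Gamma\,2^{j(\Gamma)}\,2^{-|\Gamma|}\Tr\phi_\Gamma^2 .
\end{equation}
Here we used $|\mathcal P_\Gamma|=\prod_{T\subseteq\Gamma}(4^{|T|}-1)\ge2^{-j(\Gamma)}4^{|\Gamma|}$, and bounded the sum by $2^{|\Gamma|}\Tr\phi_\Gamma^2$.

If $|\Gamma|\le K_1$, then $f_\Gamma=0$ by (b). Otherwise delete tiles one at a time until a union $\Gamma'$ with $K_2<|\Gamma'|\le K_1$ remains. Property (b) and Eq.~\eqref{eq:purity} give $\Tr\phi_\Gamma^2\le2^{|\Gamma|-2|\Gamma'|}$. Since also $\Tr\phi_\Gamma^2\le1$,
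\begin{equation}\label{eq:interp}
2^{-|\Gamma|}\Tr\phi_\Gamma^2\le\min\bigl(2^{-|\Gamma|},4^{-K_2}\bigr)\le2^{-\varepsilon|\Gamma|}\,4^{-(1-\varepsilon)K_2}.
\end{equation}

\emph{Higher moments.}
Give $\prod_TSU(2^{|T|})$ the bi-invariant metric defined by minus the Killing form. Its Ricci curvature is $1/4$. The Casimir eigenvalue of the adjoint representation of each factor is $1$, so $\Delta f_\Gamma=-j(\Gamma)f_\Gamma$.

Apply Lemma~\ref{lem:hyper} with $t=2\ln q$ to $h=\sum_\Gamma e^{tj(\Gamma)}f_\Gamma$, for which $e^{t\Delta}h=f$. Together with Eqs.~\eqref{eq:schur} and \eqref{eq:interp}, this gives
\[
\|f\|_q^2\le\sum_\Gamma q^{4j(\Gamma)}\|f_\Gamma\|_2^2
\le4^{-(1-\varepsilon)K_2}\sum_\Gamma y_\Gamma\,(2q^4)^{j(\Gamma)}2^{-\varepsilon|\Gamma|}
\le4^{-(1-\varepsilon)K_2}.
\]
The last step uses $|\Gamma|\ge a^Dj(\Gamma)$ and the assumption on $q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}

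By Eq.~\eqref{eq:params}, $K_2\ge\bigl((1-4\varepsilon)^D-(2\varepsilon)^D\bigr)K$. Choose $\varepsilon\le\eta/8$ so small that $(1-\varepsilon)K_2\ge(1-\eta/2)K$, and put $\sigma=2^{-(1-\eta/2)K}$.

Since $a^D\ge(\varepsilon/2D)^DK$, there is $c_1=c_1(\eta,D)\in(0,1)$ such that, for large $s$, Lemma~\ref{lem:moment} gives
\begin{equation}\label{eq:master}
\bigl(\E_u|\Tr[U^\dagger PU\rho_0]|^q\bigr)^{1/q}\le\sigma
\qquad(2\le q\le2^{c_1K})
\end{equation}
for every unitary $U$ and every Pauli string $P\ne I$.

\paragraph{Part (i).}
Apply the Minkowski and Cauchy--Schwarz inequalities to Eq.~\eqref{eq:kernel}, and use Eq.~\eqref{eq:master} with $q=4$. For every data pair,
\[
\E_u\bigl(\kk(x,x')-2^{-n_\kappa}\bigr)^2\le4^{n_\kappa}\sigma^4 .
\]
Average over $(x,x')$. For some $u$, the mean square deviation from $2^{-n_\kappa}$ is at most $4^{n_\kappa}\sigma^4$. The variance is no larger.

\paragraph{Part (ii).}
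The bound is trivial for $n_\kappa>2K$. We therefore need only Pauli strings of weight at most $2K$, of which there are at most $(4n)^{2K}$.

By a volume argument in $32$ real dimensions, the two-qubit unitaries have a $(\sigma/M)$-net in operator norm with at most $(3M/\sigma)^{32}$ elements. Pad each circuit to $M$ gates with identities. Replacing every gate by a net element changes each Pauli expectation by at most $2\sigma$. The number $H$ of pairs consisting of a net circuit and such a Pauli string satisfies
\[
\log H\le M\bigl(2\log n+32\log(3M/\sigma)\bigr)+2K\log(4n)=O\bigl(K2^{cK}\bigr).
\]

Take $c\le c_1/2$ and $q=2^{c_1K}$. Then $H<2^q$ for large $s$. By Eq.~\eqref{eq:master} and Markov's inequality, a given pair has expectation exceeding $2\sigma$ in absolute value with probability at most $2^{-q}$. Hence some $u$ works for all $H$ pairs.

For this $u$, every circuit with at most $M$ gates has $|f_P|\le4\sigma\le2^{-(1-\eta)K}$ for all $P\ne I$ of weight at most $2K$. Therefore
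\[
\|\rho_\kappa(x)-2^{-n_\kappa}I\|_2^2=2^{-n_\kappa}\sum_{P\ne I}f_P(x)^2\le2^{n_\kappa}2^{-2(1-\eta)K}.
\]
The claim follows from Eq.~\eqref{eq:kernel} and the Cauchy--Schwarz inequality.

\paragraph{Part (iii).}
A cube of side at most $2(1-\eta)Ds$ lies in a box of tiles with sides at most $2(1-\eta)Ds+4a$. This is at most $2Ds_2$, because $a\le2\varepsilon s\le\eta s/4$. The box has at most $K_1$ qubits, so it is maximally mixed for every $u$ by Lemma~\ref{lem:state}(b).

If $wL\le2(1-\eta)Ds$, the light-cone of the ALA is such a cube. Then $\rho_\kappa(x)=2^{-n_\kappa}I$ for every $x$. \qed

\end{document}
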